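# Single functional index quantile regression under dependent right-censoring with an unknown Archimedean copula: identification and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** A lifetime depends on a random curve through one unknown index. The censoring time may depend on the whole curve and, through an unknown Archimedean copula, on the lifetime itself. We assume a smooth generator with non-zero slope at one, a link of smoothness $\beta\ge1$, densities bounded above and below, and an unbounded design such as a Gaussian process. Locally, the lifetime must vary with the index, and the censoring law must vary in some direction orthogonal to it. We prove that the index, the generator and the conditional quantiles are then identified within the follow-up window. We estimate the quantile function with integrated absolute error of order $\varepsilon_n+\Delta^2$. Here $\varepsilon_n\asymp n^{-\beta/(2\beta+1)}$ for index sets of small entropy, and $\Delta$ is the error of any preliminary regression of the observed time on the curve. For Gaussian curves and such index sets, both terms are unavoidable. If the curves are Brownian and the censoring law is only known to be Lipschitz in the curve, the minimax rate is $(\log n)^{-3}$.

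**Keywords:** dependent censoring, functional data, single index, conditional quantile, Archimedean copula, minimax rate.

**JEL Classification:** C13, C14, C24.

## 1. Introduction

The single functional index model (Ferraty, Peuch, and Vieu, 2003; Chen, Hall, and Müller, 2011) replaces a curve $X$ by one projection $\langle\theta,X\rangle$, in order to escape the slow rates of infinite-dimensional smoothing. Hamri, Mekki, Rabhi, and Kadiri (2022) used it for the conditional quantiles of a right-censored lifetime $T$. They obtained almost complete convergence rates for a kernel estimator, at a given index and uniformly over a compact set of indices. For identification they required the censoring time $C$ to be independent of $(X,T)$. This fails when patients leave a study for reasons related to their health, and without some restriction the law of $T$ cannot be recovered (Tsiatis, 1975).

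A known copula between $T$ and $C$ restores identification (Zheng and Klein, 1995; Rivest and Wells, 2001; Braekers and Veraverbeke, 2005). Unknown dependence has been handled by imposing a structure on both margins, as in Heckman and Honoré (1989), Lee (2006), Czado and Van Keilegom (2023) and, for quantiles, D'Haen, Van Keilegom, and Verhasselt (2024).

Other authors use covariates known to act on only one of the two times. In this way Hiabu, Lo, and Wilke (2025) and Akhmedov (2026) identify the parameter of an Archimedean family, and Shih, Lo, and Wilke (2026) identify ratios of index coefficients. The closest work is Tedesco (2026), who identifies and estimates a non-parametric Archimedean generator and both margins from one known excluded covariate.

The starting point of this paper is that the single-index hypothesis can itself replace independent censoring. It says that directions orthogonal to $\theta$ do not affect the lifetime, so it is an exclusion restriction whose directions are unknown. If $\theta$ were given, the generator would be identified for the same reason as in Tedesco's work. Here the index is unknown and infinite-dimensional, no covariate is known to be excluded, and the censoring law need have no index structure. Under hypotheses (H1)–(H5) below, we prove three results that are, to our knowledge, new.

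1. The index, the generator and the lifetime distribution are identified within the follow-up window, with a Lipschitz stability bound.
2. They can be estimated with error $O(\varepsilon_n+\Delta^2)$. For index sets of small entropy, the rate of uncensored one-dimensional regression is therefore attained even when the observed time depends on as many as $2\beta+2$ unknown indices.
3. For Gaussian curves and such index sets, this bound is minimax optimal. The term $\Delta^2$ persists when the index and the copula are known. For censoring laws that are merely Lipschitz in the curve, it gives an exact logarithmic rate.

Several devices are borrowed. The first-order correction of an estimating equation is in the manner of Newey (1994), and the test functions follow Yatracos (1985). Using times near zero to locate a covariate effect is an idea of Heckman and Honoré (1989). The lower bounds follow the approach of Robins and Ritov (1997) and Balakrishnan, Kennedy, and Wasserman (2023).

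Section 2 describes the model, the estimator and the hypotheses. Section 3 proves stability and the upper bounds. Section 4 establishes optimality, and Section 5 concludes.

## 2. The model and the estimates

### 2.1. The functional framework

Let $X$ take values in a separable Hilbert space $\mathcal H$. We observe independent copies $(X_k,Y_k,\delta_k)$, $k\le n$, of $(X,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=1_{\{T\le C\}}$. The model is

$$
\mathbb P(T>t,\,C>t'\mid X=x)=\varphi^{-1}\Big(\varphi\big(1-\Psi(t,\langle\theta,x\rangle)\big)+\varphi\big(1-G(t',x)\big)\Big).\tag{2.1}
$$

Here $\Psi$ and $G$ are the conditional distribution functions of $T$ and $C$. The generator $\varphi$ is convex and strictly decreasing with $\varphi(1)=0$, and $\varphi^{-1}$ is its pseudo-inverse. The index $\theta$ lies in a known compact subset $\Theta$ of the unit sphere. All of $\theta,\varphi,\Psi,G$ are unknown.

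Write $u=\langle\theta,x\rangle$ and

$$
W(z)=\varphi(1-z),\qquad w=W',\qquad A(t,u)=W(\Psi(t,u)),\qquad a=\partial_tA .
$$

Let $F(t,x)=\mathbb P(Y\le t\mid X=x)$ have density $f$, and let $f_1$ be the density of $t\mapsto\mathbb P(Y\le t,\delta=1\mid X=x)$. Evaluating (2.1) and its $t$-derivative at $t'=t$ gives the identities of Rivest and Wells (2001):

$$
W(F)=A+W(G),\qquad w(F(t,x))\,f_1(t,x)=a(t,u).\tag{2.2}
$$

Fix $\tau>0$, $0<z_0<z_1<1$, $\beta\ge1$ and $L\ge1$, and put $t_0=z_0/L$. The follow-up window at $x$ is $[0,\sigma(x)]$, where $F(\sigma(x),x)=z_0$.

The Hölder norm of order $b$ bounds the derivatives up to order $\lceil b\rceil-1$ and the $(b-\lceil b\rceil+1)$-Hölder constants of the highest ones. We use two classes of functions with values in $[1/L,L]$:

- $\mathcal W$ consists of those on $[0,z_1]$ with Hölder norm of order $\max(\beta,4)$ at most $L$;
- $\mathcal A$ consists of those on $[0,\tau]\times\mathbb R$ with Hölder norm of order $\beta$ at most $L$.

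A *candidate* is a triple $\tilde m=(\tilde\theta,\tilde w,\tilde a)\in\Theta\times\mathcal W\times\mathcal A$. It defines $\tilde u=\langle\tilde\theta,x\rangle$ and

$$
\tilde W(z)=\int_0^z\tilde w,\qquad \tilde A(t,\cdot)=\int_0^t\tilde a(s,\cdot)\,ds,\qquad \tilde\Psi(t,x)=\tilde W^{-1}\big(\tilde A(t,\tilde u)\wedge\tilde W(z_1)\big).
$$

Its loss is

$$
\ell(\tilde\Psi)=\int\!\!\int_0^{\sigma(x)}|\tilde\Psi(t,x)-\Psi(t,u)|\,dt\,P_X(dx).
$$

### 2.2. The estimators

Let $\hat F$ be any estimator of $F$, called the pilot, computed from a second, independent sample of size $n$. This is an uncensored regression problem, because $Y$ is always observed. Put

$$
\Delta_x^2=\int_0^\tau\{\hat F(t,x)-F(t,x)\}^2dt,\qquad \Delta^2=\int\Delta_x^2\,P_X(dx).
$$

We project $\hat F(\cdot,x)$ in $L^2[0,\tau]$ onto the closed convex set of functions that vanish at $0$, have slopes in $[1/L,L]$, and take a value in $[z_0,z_1]$ at $\tau$. Under (H3) this does not increase $\Delta_x$. Define $\hat\sigma(x)$ by $\hat F(\hat\sigma(x),x)=z_0$.

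For $s\le\tau$, the estimating function is

$$
U(s;\tilde m)=\delta\,1_{\{Y\le s\}}\tilde w(\hat F(Y,X))-\int_0^s\tilde a(t,\tilde u)\Big[1-\frac{\tilde w'}{\tilde w}(\hat F(t,X))\big\{1_{\{Y\le t\}}-\hat F(t,X)\big\}\Big]dt .\tag{2.3}
$$

The first term takes the place of the inverse Kaplan–Meier weight. The bracket cancels the first-order effect of the pilot. For the independence copula, $w(z)=1/(1-z)$, and (2.3) at the true parameter is a weighted counting-process martingale.

Let $\mathcal N(\Theta,\varepsilon)$ be the smallest size of an $\varepsilon$-net in $\Theta$. Choose $\varepsilon_n$ with

$$
n^{-\beta/(2\beta+1)}\le\varepsilon_n\le1,\qquad \log\mathcal N(\Theta,\varepsilon_n)\le n\varepsilon_n^2 .
$$

One may take $\varepsilon_n\asymp n^{-\beta/(2\beta+1)}$ under the small-entropy condition

$$
\log\mathcal N(\Theta,\varepsilon)=O(\varepsilon^{-1/\beta}).\tag{2.4}
$$

This holds, for example, when $\Theta$ lies in a Sobolev ball of order $\beta$ in $L^2[0,1]$.

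Measure functions of $z$ in the supremum norm, and functions of $u$ or $(t,u)$ in the supremum norm with weight $(1+|u|)^{-2\beta}$. A Hölder ball of order $\beta$ on a cube of $\mathbb R^q$ has entropy $O(\varepsilon^{-q/\beta})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Summing over unit cubes gives the same order for the weighted norm. Take the following minimal nets:

- $\varepsilon_n$-nets $\Theta_n,\mathcal W_n,\mathcal A_n$ in $\Theta,\mathcal W,\mathcal A$;
- an $\varepsilon_n$-net $\mathcal B_n$ of the sections $\{\tilde A(s,\cdot):\tilde a\in\mathcal A,\ s\le\tau\}$;
- a coarser, $\sqrt{\varepsilon_n}$-net $\mathcal A_n^*$ in $\mathcal A$.

Let $\mathcal G_s$ consist of the signs of the functions

$$
x\mapsto\int_0^s\Big\{\frac{w_2}{w_1}(\hat F(t,x))-c\Big\}a_1(t,\langle\theta_1,x\rangle)\,dt+cB_1(\langle\theta_1,x\rangle)-B_2(\langle\theta_2,x\rangle),\tag{2.5}
$$

where $\theta_i\in\Theta_n$, $w_i\in\mathcal W_n$, $B_i\in\mathcal B_n$, $a_1\in\mathcal A_n^*$, and $c$ lies on an $\varepsilon_n$-grid of $[L^{-2},L^2]$. Because $a_1$ comes from the coarse net, $\log|\mathcal G_s|=O(n\varepsilon_n^2)$.

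The estimator $\hat m=(\hat\theta,\hat w,\hat a)$ minimises over $\Theta_n\times\mathcal W_n\times\mathcal A_n$ the criterion

$$
\mathcal Q_n(\tilde m)=\int_0^\tau\max_{g\in\mathcal G_s}\Big|\frac1n\sum_{k=1}^n1_{\{s\le\hat\sigma(X_k)\}}\,g(X_k)\,U_k(s;\tilde m)\Big|\,ds .
$$

It defines $\hat W$ and $\hat\Psi$. The conditional quantile $\vartheta(\gamma,x)$ of $T$ is estimated by

$$
\hat\vartheta(\gamma,x)=\inf\{t\le\tau:\hat\Psi(t,x)\ge\gamma\},\qquad\inf\emptyset=\tau .
$$

### 2.3. Assumption on the functional variable

**(H1)** $X$ is centred, $\mathbb E\|X\|^{4\beta}<\infty$, and $\operatorname{Var}\langle\theta_1,X\rangle>0$ for all $\theta_1\in\Theta$. For each $M$ there is $p_M>0$ with the following property. If $\theta_1,\theta_2\in\Theta$ give non-proportional variables $\langle\theta_1,X\rangle$ and $\langle\theta_2,X\rangle$, then this pair, standardised to identity covariance, has density at least $p_M$ on the centred disc of radius $M$.

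Every centred Gaussian $X$ with injective covariance operator satisfies (H1).

### 2.4. The non-parametric model

**(H2)** $w\in\mathcal W$ and $a\in\mathcal A$.

**(H3)** For every $x$, $F(0,x)=0$ and $z_0\le F(\tau,x)\le z_1$. On $[0,\tau]$, the density $f(\cdot,x)$ is $L$-Lipschitz with values in $[1/L,L]$.

**(H4)** There is an interval $I\subset[-L,L]$ of length $1/L$ such that
$$|A(t,u)-A(t,u')|\ge t|u-u'|/L\qquad\text{for }u,u'\in I,\ t\le t_0 .$$

**(H5)** There are $\xi\in\mathcal H$ with $\langle\theta,\xi\rangle=0$ and a probability measure $\mu$ on $\mathcal H$ such that:

(i) $\int\!\int_0^1g(x+v\xi)\,dv\,\mu(dx)\le L\,\mathbb Eg(X)$ for all measurable $g\ge0$;

(ii) for $\mu$-almost every $x$, the function $Z(t,v)=F(t,x+v\xi)$ on $[0,\tau]\times[0,1]$ satisfies $\partial_vZ\ge t/L$, and $Z/t$ has Hölder norm of order $3$ at most $L$.

The estimator does not use $I$, $\xi$, $\mu$ or the law of $X$. By (H3), $t_0\le\sigma(x)\le\tau$.

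**Remark 2.1.**

1. (H2) allows the independence, Frank, Ali–Mikhail–Haq and strict Clayton copulas, and every shared frailty with enough moments. It excludes the Gumbel and Joe copulas, for which $w(0)=0$.
2. (H5) is local, and away from its segments $G$ need only be measurable in $x$. Let $X$ be Gaussian with injective covariance. Then (H5) holds for large $L$ if $F/t$ has three bounded derivatives for $x$ near one curve $x_0$, and $\inf_{t\le\tau}t^{-1}\partial_\xi G(t,x_0)>0$ for one $\xi\perp\theta$. Indeed, approximate $\xi$ within $\theta^\perp$ by a finite combination of eigenvectors, shorten it, and let $\mu$ be $P_X$ conditioned on a small ball around $x_0$.
3. Some condition like (H5) is needed. If $G$ depends on $x$ only through $u$, so does $\tilde w(F)f_1$ for every $\tilde w$. Every generator then gives a single-index solution of (2.2).
4. Some restriction on the copula is needed. Let $E_1,E_2$ be exponential, independent of each other and of $X$. Put $T=E_1/\alpha(\langle\theta,X\rangle)$ and $C=E_2/\alpha(\langle\xi,X\rangle)$, with $1\le\alpha\le2$. Doubling $E_1$ on $\{E_1>2E_2\}$ changes $\Psi$ at every $t>0$. Yet the data are unchanged, and the copula still does not depend on $x$.

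## 3. Asymptotic study

Below, $K$ and the constants in $\lesssim$ and $\asymp$ depend only on $\tau,z_0,z_1,\beta,L,\Theta$ and the law of $X$. For functions of $z$, $\|\cdot\|_1$ is the norm of $L^1[0,z_0]$.

### 3.1. Stable identification

For a candidate $\tilde m$, put $\rho=\tilde w/w$. Its failure to satisfy (2.2) is measured by

$$
D(t,x)=\int_0^t\tilde w(F(s,x))f_1(s,x)\,ds-\tilde A(t,\tilde u)=\int_0^t\rho(F(s,x))\,a(s,u)\,ds-\tilde A(t,\tilde u),
$$

$$
N_x=\int_0^{\sigma(x)}|D(t,x)|\,dt,\qquad N=N(\tilde m)=\mathbb EN_X .
$$

The function $D(\cdot,x)$ has bounded Hölder norm of order $2$. The index error is

$$d=d(\theta,\tilde\theta)=\inf_{\lambda\in\mathbb R}\{\mathbb E\langle\theta-\lambda\tilde\theta,X\rangle^2\}^{1/2}.$$

**Theorem 3.1.** *Assume (H1)–(H5). For every candidate there is $c\in[L^{-2},L^2]$ such that, with $r(z)=\int_0^z(\rho-c)$,*

$$
\|r\|_1+\|\tilde W-cW\|_1+d(\theta,\tilde\theta)+\ell(\tilde\Psi)\lesssim N(\tilde m).
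$$

*In particular, a candidate that satisfies (2.2) for the observed law has the true index up to sign, the true generator on $[1-z_0,1]$ up to scale, and the true $\Psi$ on the follow-up window of almost every curve.*

**Proof.** We need three lemmas.

**Lemma 3.1.** *Let $g$ have bounded Hölder norm of integer order $k$ on an interval of length $\asymp1$. Then*

$$\|g^{(j)}\|_\infty\lesssim\Big(\int|g|\Big)^{(k-j)/(k+1)},\qquad 0\le j<k .$$

*If $k=2$, the interval is $[0,\tau]$, and $b,b'\in[t_0,\tau]$, then*

$$
\int_0^b(g')^2\lesssim\int_0^b|g|,\qquad \int_0^{b'}|g|\lesssim\int_0^b|g|+|b-b'|^3 .
$$

*Proof.* The first claim is a Gagliardo–Nirenberg inequality. On a subinterval of length $h$, compare $g$ with its Taylor polynomial of degree $k-1$. Equivalence of norms on polynomials gives $|g^{(j)}|\lesssim h^{-j-1}\int|g|+h^{k-j}$. Take $h\asymp(\int|g|)^{1/(k+1)}$.

Now let $S=\int_0^b|g|$, so that $|g|\lesssim S^{2/3}$ and $|g'|\lesssim S^{1/3}$ on $[0,b]$. Then $\int_0^b(g')^2=[gg']_0^b-\int_0^bgg''\lesssim S$. If $l=b'-b>0$, expansion at $b$ gives $\int_b^{b'}|g|\lesssim lS^{2/3}+l^2S^{1/3}+l^3\lesssim S+l^3$. ∎

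The next lemma recovers the generator along one segment. It loses no derivative and no part of the range $[0,z_0]$, although the variation in $Z$ vanishes as $t\to0$.

**Lemma 3.2.** *Let $Z$ be as in (H3) and (H5)(ii). Let $\alpha:[0,\tau]\to[1/L,L]$ have Lipschitz constant $\lesssim1$, and let $\Gamma$ be any Lipschitz function with $\Gamma(0)=0$. Put*

$$E(t,v)=\int_0^t\rho(Z(s,v))\,\alpha(s)\,ds-\Gamma(t),\qquad R(z)=\int_0^z\rho .$$

*Then there is a weighted average $c$ of values of $\rho$ such that*

$$
\int_0^{z_0}|R(z)-cz|\,dz\lesssim\iint_{\{Z\le z_0\}}|E(t,v)|\,dt\,dv .
$$

*Proof.* Fix smooth probability densities $\chi_0,\chi_1,\chi_2$ supported in $(1/2,1)$, $(0,1/2)$ and $(0,t_0)$ respectively. Put

$$\bar\rho(t)=\int\rho(Z(t,v))\chi_1(v)\,dv,\qquad c=\int\bar\rho\,\chi_2 .$$

Since $\partial_t\rho(Z)=(\partial_tZ/\partial_vZ)\,\partial_v\rho(Z)$, integration by parts in $v$ gives

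$$
t\bar\rho'(t)=\int\rho(Z)\,\omega(t,v)\,dv,\qquad \omega=-\partial_v\Big(\frac{\chi_1\,\partial_tZ}{\partial_v(Z/t)}\Big).
$$

By (H5)(ii), $\omega$ is bounded and Lipschitz. It vanishes for $v\ge1/2$, and $\int\omega\,dv=0$.

For $0<z\le z_0$, define

$$
j_z(t,v)=\chi_0(v)\,\partial_tZ\;1_{\{Z\le z\}},\qquad m_z(t)=\int j_z\,dv,\qquad M_z(t)=\int_0^t(m_z-z\chi_2).
$$

A change of variable gives $\iint\rho(Z)j_z=R(z)$ and $\int m_z=z$. Hence $M_z(0)=M_z(\tau)=0$, and

$$\int m_z\bar\rho-cz=-\int M_z\bar\rho' .$$

Combining these identities,

$$
R(z)-cz=\iint\rho(Z)\,k_z\,dt\,dv,\qquad k_z=j_z-m_z\chi_1-\frac{M_z}{t}\,\omega .\tag{3.1}
$$

The kernel $k_z$ has three properties.

(a) $\int k_z(t,v)\,dv=0$ for each $t$.

(b) $k_z$ vanishes at $t=\tau$ and outside $\{Z\le z_0\}$. Indeed, let $Z(t^*,1/2)=z_0$, so that $t_0\le t^*<\tau$. For $t\ge t^*$, the functions $j_z$, $m_z$ and $M_z$ vanish. For $t\le t^*$ and $v\le1/2$, monotonicity gives $Z\le z_0$.

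(c) Uniformly in $v$, $|k_z|\lesssim1$ and $\int_0^{z_0}|k_z(t,v)-k_z(t',v)|\,dz\lesssim|t-t'|$. These bounds hold for $1_{\{Z\le z\}}$. They are preserved by sums, by averages and by multiplication by bounded Lipschitz functions. They also pass to $M_z(t)/t=\int_0^1(m_z-z\chi_2)(st)\,ds$.

By (a), we may replace $\rho(Z)$ in (3.1) by $\partial_tE/\alpha$. Since $E(0,v)=0$, property (b) and integration by parts give

$$R(z)-cz=-\iint E\;d_t(k_z/\alpha)\,dv .$$

The measures $d_t(k_z/\alpha)$ are carried by $\{Z\le z_0\}$. Applying (c) along refining partitions gives $\int_0^{z_0}|d_t(k_z/\alpha)|\,dz\lesssim dt$ as measures. Integrating over $z$ proves the lemma. ∎

**Lemma 3.3.** *For each $M>0$ there is $\pi_M>0$, not depending on $\theta$ or $\tilde\theta$, with the following property. Suppose that $Md\le1/(4L)$ and that $|g(u)-g(u')|\ge|u-u'|$ on $I$. Then, for every measurable $\tilde g$ and every $b\ge0$,*

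$$
\mathbb E\big(|g(u)-\tilde g(\tilde u)|-b\big)_+\ge\pi_M(Md-2b).
$$

*Proof.* We may assume $d>0$. Choose standardised coordinates $(y_1,y_2)$ in which $\tilde u$ is proportional to $y_1$ and $u=\lambda y_1+dy_2$. Since $\operatorname{Var}u\asymp1$, there is a disc of radius $\asymp1$, at bounded distance from the origin, on which $u$ is within $1/(4L)$ of the midpoint of $I$.

Translate a point of this disc by $(0,M)$. This preserves $\tilde u$, changes $u$ by $Md$, and keeps $u$ in $I$. The values of the integrand at the two points therefore sum to at least $Md-2b$. Integrate over the disc, and use (H1) on the disc and on its translate. ∎

We now prove the theorem in four steps.

*Step 1.* Let $\lambda u$ be the $L^2$ projection of $\tilde u$ on $u$. Both variances are $\asymp1$, so $\mathbb E|\tilde u-\lambda u|\lesssim d$. Replacing $\tilde A(t,\tilde u)$ by $\tilde A(t,\lambda u)$ in $D$ therefore changes $N$ by $O(d)$.

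On each segment $x+v\xi$ the index $u$ is constant. Lemma 3.2 applies with $\alpha=a(\cdot,u)$ and $\Gamma=\tilde A(\cdot,\lambda u)$, and yields a constant $c(x)\in[L^{-2},L^2]$. Put $c=\int c(x)\,\mu(dx)$. Integration in $\mu$ and (H5)(i) give

$$
\|r\|_1\lesssim N+d .\tag{3.2}
$$

*Step 2.* We have the decomposition

$$
D(t,x)=cA(t,u)-\tilde A(t,\tilde u)+\int_0^tr'(F(s,x))\,a(s,u)\,ds .\tag{3.3}
$$

The last term equals $r(F)a/f-\int_0^tr(F)\,\partial_s(a/f)\,ds$. The substitution $z=F(t,x)$ and (H3) then give, for every $x$,

$$
\int_0^{\sigma(x)}|cA(t,u)-\tilde A(t,\tilde u)|\,dt\le N_x+K\|r\|_1 .\tag{3.4}
$$

An error in the generator thus has an effect that is bounded uniformly in $x$. An error in the index has a larger effect on curves that lie further out, and this separates the two.

*Step 3.* Lemma 3.1 and Jensen's inequality give

$$\mathbb E|\rho(0)a(0,u)-\tilde a(0,\tilde u)|=\mathbb E|\partial_tD(0,X)|\lesssim N^{1/3}.$$

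Letting $t\to0$ in (H4) shows that $|a(0,u)-a(0,u')|\ge|u-u'|/L$ on $I$. Lemma 3.3, with $b=0$ and a small fixed $M$, yields

$$d\lesssim N^{1/3}.\tag{3.5}$$

Next, by continuity and (H4), the sign of $A(t,u')-A(t,u)$ is constant for $u<u'$ in $I$ and $0<t\le t_0$. So a fixed multiple of $c\int_0^{t_0}A(t,\cdot)\,dt$ can serve as $g$ in Lemma 3.3. Let $\tilde g$ be the same multiple of $\int_0^{t_0}\tilde A(t,\cdot)\,dt$. From (3.2) and (3.4),

$$
\pi_M\{Md-K_0(N+d)\}\le KN\qquad\text{whenever }Md\le1/(4L),
$$

where $K_0$ does not depend on $M$. Take $M=K_0+1$. If $Md\le1/(4L)$, this gives $d\lesssim N$. Otherwise $d\gtrsim1$, and (3.5) gives $d\lesssim d^3\lesssim N$. In both cases (3.2) yields $\|r\|_1\lesssim N$.

*Step 4.* Since $(\tilde W-cW)(z)=w(z)r(z)-\int_0^zw'r$, we have $\|\tilde W-cW\|_1\lesssim N$. On the follow-up window, $\Psi\le F\le z_0$ and $\partial_t\Psi=a/w(\Psi)\ge L^{-2}$. Write $\tilde W(\Psi)=cA+(\tilde W-cW)(\Psi)$ and use (3.4) to get

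$$
\mathbb E\int_0^{\sigma(X)}|\tilde A(t,\tilde u)-\tilde W(\Psi(t,u))|\,dt\lesssim N .\tag{3.6}
$$

Finally, $|\tilde\Psi-\Psi|\le L|\tilde A-\tilde W(\Psi)|$. This proves Theorem 3.1. ∎

### 3.2. Almost complete convergence rate

**Theorem 3.2.** *Assume (H1)–(H5). Conditionally on the pilot, with probability at least $1-e^{-n\varepsilon_n^2}$,*

$$
N(\hat m)+\ell(\hat\Psi)+d(\theta,\hat\theta)+\inf_{c>0}\|\hat W-cW\|_1\le K(\varepsilon_n+\Delta^2).
$$

*The left side is therefore $O_{a.co.}(\varepsilon_n+\Delta^2)$, meaning that the exceptional probabilities are summable. Moreover, $\mathbb E\,\ell(\hat\Psi)\lesssim\varepsilon_n+\mathbb E\Delta^2$.*

**Proof.** We work conditionally on the pilot. Let $\mathcal Q$ be the criterion $\mathcal Q_n$ with sample means replaced by expectations. By Lemmas 3.4 and 3.5 below, with the stated probability,

$$
N(\hat m)\lesssim\mathcal Q(\hat m)+\varepsilon_n+\Delta^2\le\min\mathcal Q+2\max|\mathcal Q_n-\mathcal Q|+\varepsilon_n+\Delta^2\lesssim\varepsilon_n+\Delta^2 .
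$$

The minimum and maximum are over $\Theta_n\times\mathcal W_n\times\mathcal A_n$. Theorem 3.1 bounds the other terms. The bound in expectation follows because $\ell\le\tau$. ∎

**Lemma 3.4.** *Every candidate satisfies $N(\tilde m)\lesssim\mathcal Q(\tilde m)+\varepsilon_n+\Delta^2$. Moreover, $\min\mathcal Q\lesssim\varepsilon_n+\Delta^2$.*

*Proof.* Put $\eta^2=\varepsilon_n+\Delta^2$ and $\hat N=\mathbb E\int_0^{\hat\sigma(X)}|D|\,dt$.

*The two windows.* Between $\sigma(x)$ and $\hat\sigma(x)$, the functions $F$ and $\hat F$ lie on opposite sides of $z_0$. Hence $|\hat F-F|\ge|t-\sigma(x)|/L$ there, and $|\hat\sigma(x)-\sigma(x)|^3\lesssim\Delta_x^2$. Lemma 3.1 gives

$$
N\lesssim\hat N+\Delta^2,\qquad \mathbb E\int_0^{\hat\sigma(X)}(\partial_tD)^2dt\lesssim\hat N .\tag{3.7}
$$

*The bias.* By definition, $\tilde w(F)f_1=\tilde a+\partial_tD$. Expanding $1/\tilde w$ at $\hat F$ gives

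$$
\tilde w(\hat F)f_1=(\tilde a+\partial_tD)\Big\{1-\frac{\tilde w'}{\tilde w}(\hat F)(F-\hat F)+O\big((F-\hat F)^2\big)\Big\}.
$$

Substitution in (2.3) yields

$$\big|\mathbb E[U(s;\tilde m)\mid X]-D(s,X)\big|\lesssim\int_0^s\big\{|\partial_tD|\,|\hat F-F|+(\hat F-F)^2\big\}dt .$$

By the Cauchy–Schwarz inequality and (3.7), uniformly in $s$,

$$
\mathbb E\,1_{\{s\le\hat\sigma\}}\big|\mathbb E[U(s;\tilde m)\mid X]-D(s,X)\big|\lesssim\Delta\sqrt{\hat N}+\Delta^2 .\tag{3.8}
$$

In particular, $\mathcal Q\lesssim\hat N+\Delta^2$. The net point nearest to $(\theta,w,a)$ has $\hat N\lesssim\varepsilon_n$, which proves the second claim.

*The test functions.* Take $c$ and $r$ from Theorem 3.1. The function $r$ has bounded Hölder norm of order $5$ on $[0,z_1]$, and $\|r\|_1\lesssim N$. Lemma 3.1 therefore gives

$$|r'|+|r''|\lesssim\sqrt N\qquad\text{on }[0,z_0].$$

For $t\le s\le\hat\sigma(x)$, the value $\hat F(t,x)$ lies in this interval. We make three replacements in the expression (3.3) for $D(s,x)$, and bound the mean absolute error of each on $\{s\le\hat\sigma\}$.

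- Replace $r'(F)$ by $r'(\hat F)$. By expansion at $\hat F$, the error is $\lesssim\sqrt N\,\Delta+\Delta^2$.
- Replace $a(t,u)$ by $a_1(t,\langle\theta_1,x\rangle)$, with the nearest $a_1\in\mathcal A_n^*$ and $\theta_1\in\Theta_n$. The difference is multiplied by $r'(\hat F)$, so the error is $\lesssim\sqrt{N\varepsilon_n}$.
- Replace $w$, $\tilde w$, $c$, the sections $A(s,\cdot)$ and $\tilde A(s,\cdot)$, and their indices by the nearest net points. The error is $\lesssim\varepsilon_n$.

The result is a function $D^\circ$ of the form (2.5), with

$$\mathbb E\,1_{\{s\le\hat\sigma\}}|D(s,X)-D^\circ(X)|\lesssim\eta^2+\eta\sqrt N .$$

For $g=\operatorname{sign}D^\circ$ we have $|D|\le gD+2|D-D^\circ|$. Take expectations on $\{s\le\hat\sigma\}$, integrate over $s$, and use (3.7) and (3.8). This gives

$$
\hat N\le\mathcal Q(\tilde m)+K\big(\eta^2+\eta\sqrt{\hat N}\big).
$$

Thus $\hat N\lesssim\mathcal Q(\tilde m)+\eta^2$, and (3.7) gives the first claim. ∎

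**Lemma 3.5.** *With conditional probability at least $1-e^{-n\varepsilon_n^2}$, we have $\max|\mathcal Q_n-\mathcal Q|\lesssim\varepsilon_n$.*

*Proof.* Let $P_n$ denote the empirical measure. The maximum is at most

$$V=\int_0^\tau\max_{g,\tilde m}\big|(P_n-P)\{1_{\{s\le\hat\sigma\}}\,g\,U(s;\tilde m)\}\big|\,ds .$$

Fix $s$, $g$ and $\tilde\theta$. The function in braces is uniformly bounded. It is Lipschitz in $(\tilde w,\tilde a)$ for the $C^1$ norm and the weighted norm, with the square-integrable coefficient $K(1+\|X\|)^{2\beta}$. In these norms $\mathcal W\times\mathcal A$ has entropy $O(\varepsilon^{-2})$. Symmetrisation and Dudley's entropy integral, truncated at $n^{-1/2}$, bound the expected supremum over $(\tilde w,\tilde a)$ by $Kn^{-1/2}\log n\lesssim\varepsilon_n$.

Changing one observation changes this supremum by $O(1/n)$. By the bounded differences inequality it is sub-Gaussian about its mean, with variance factor $O(1/n)$. There are $\exp\{O(n\varepsilon_n^2)\}$ pairs $(g,\tilde\theta)$, so the expected maximum over them is $\lesssim\varepsilon_n$. Hence $\mathbb EV\lesssim\varepsilon_n$. Applying the bounded differences inequality to $V$ finishes the proof. ∎

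### 3.3. Conditional quantile estimation

Put $q(\gamma,x)=|\hat\vartheta(\gamma,x)\wedge\sigma(x)-\vartheta(\gamma,x)\wedge\sigma(x)|$.

**Corollary 3.1.** *Under (H1)–(H5), on the event of Theorem 3.2,*

$$
\int\!\!\int_0^1q(\gamma,x)\,d\gamma\,P_X(dx)\lesssim\varepsilon_n+\Delta^2,\qquad \int\sup_\gamma q(\gamma,x)\,P_X(dx)\lesssim(\varepsilon_n+\Delta^2)^{2/3}.
$$

**Proof.** By Fubini's theorem, the first integral equals $\ell(\hat\Psi)$. Since $\partial_t\Psi\ge L^{-2}$,

$$\sup_\gamma q\le L^2\sup_{t\le\sigma}|\hat\Psi-\Psi|\le L^3\sup_{t\le\sigma}|\hat A-\hat W(\Psi)| .$$

Apply Lemma 3.1 with $k=2$, then Jensen's inequality and (3.6). ∎

**Corollary 3.2.** *Assume (H1)–(H5) and (2.4). Suppose that all $F(t,\cdot)$, $t\le\tau$, lie in a class with known $L^2(P_X)$ $\varepsilon$-nets of log-size $O(\varepsilon^{-p})$. Then a suitable pilot gives*

$$
\mathbb E\,\ell(\hat\Psi)=O\big(n^{-\beta/(2\beta+1)}+n^{-2/(2+p)}\big).
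$$

*The one-dimensional rate is attained whenever $p\le2+2/\beta$. This covers the case where $F(t,\cdot)$ is a function, of bounded Hölder norm of order $\beta$, of at most $2\beta+2$ unknown indices from $\Theta$.*

**Proof.** For each $t$, regress $1_{\{Y\le t\}}$ by least squares over an $\varepsilon$-net. For responses and a finite class $\mathcal F$ with values in $[0,1]$, the expected squared error of least squares is at most a constant times $\min_{g\in\mathcal F}\|g-F(t,\cdot)\|^2+(1+\log|\mathcal F|)/n$ (Györfi, Kohler, Krzyżak, and Walk, 2002, Theorem 7.1). Taking $\varepsilon=n^{-1/(2+p)}$ gives $\mathbb E\Delta^2=O(n^{-2/(2+p)})$. For $k$ indices, the weighted nets of Section 2.2 and (2.4) give $p=k/\beta$. ∎

## 4. Optimality of the rates

In this section $\mathcal H$ is infinite-dimensional and $X$ is centred Gaussian with known law. Its covariance has eigenvectors $e_j$ and eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. We assume (2.4) and take $L$ sufficiently large.

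Let $\mathcal P$ be the set of laws (2.1) satisfying (H2)–(H5). For $\mathcal P'\subset\mathcal P$, put

$$\mathcal R_n(\mathcal P')=\inf_{\check\Psi}\sup_{P\in\mathcal P'}\mathbb E_P\,\ell(\check\Psi),$$

where the infimum is over all estimators based on $n$ observations. For the upper bounds the sample is split in two.

The lower bounds also apply to the integrated quantile error. Indeed, any quantile estimator $\check\vartheta$ defines $\check\Psi(t,x)=\int_0^11_{\{\check\vartheta(\gamma,x)\le t\}}d\gamma$, whose loss is at most that error.

**Theorem 4.1.** *Let $F_0$ be given by (4.1) below. Let $\mathcal P(\eta)$ consist of the laws in $\mathcal P$ with $\mathbb E\int_0^\tau(F-F_0)^2dt\le\eta^2$. Uniformly in $0\le\eta\le1$,*

$$
\mathcal R_n(\mathcal P(\eta))\asymp n^{-\beta/(2\beta+1)}+\eta^2 .
$$

**Theorem 4.2.** *Suppose that $\lambda_j\asymp j^{-\nu}$ with $\nu>1$. Let $\mathcal P_{\rm Lip}$ consist of the laws in $\mathcal P$ with $|F(t,x)-F(t,x')|\le L\|x-x'\|$ for $t\le\tau$. Then*

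$$
\mathcal R_n(\mathcal P_{\rm Lip})\asymp(\log n)^{-(\nu+1)} .
$$

*For Brownian motion in $L^2[0,1]$, this is $(\log n)^{-3}$.*

By (2.2), a Lipschitz condition on $F$ is equivalent to one on $G$, up to constants. Both lower bounds hold even when $\theta$ and $\varphi$ are known.

**Proof of Theorems 4.1 and 4.2.** Fix $\theta\in\Theta$ and a unit vector $\xi\in\operatorname{span}(e_1,e_2)$ orthogonal to $\theta$. Write $v=\langle\xi,x\rangle$. Use the Clayton generator $W(z)=z/(1-z)$, for which (2.2) reads $f_1=a(1-F)^2$.

Let $\alpha=c_1+c_2\tanh$, where $c_2>0$, $W(z_0)<2\tau(c_1-c_2)$ and $2\tau(c_1+c_2)<W(z_1)$. Put

$$
1-F_0(t,x)=\frac1{1+t\alpha(u)+t\alpha(v)},\qquad a_0(t,u)=\alpha(u).\tag{4.1}
$$

Any pair $(F,a)$ for which $W(F)-A$ increases from $0$ on $[0,\tau]$ defines a law (2.1). Take $\Psi=W^{-1}(A)$ and $G=W^{-1}(W(F)-A)$ on $[0,\tau]$, and put the remaining masses of $C$ and $T$ at $2\tau$ and $3\tau$ respectively. The conditional law of $(Y,\delta)$ is then an affine function of $(F,f_1)$.

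The law $P_0$ defined by (4.1) belongs to $\mathcal P$. For (H4), take $I=[0,1/L]$. For (H5), let $\mu$ be $P_X$ conditioned on $|\langle e_1,X\rangle|\le1$ and $|\langle e_2,X\rangle|\le1$.

In Theorem 4.1, the upper bound is Theorem 3.2 with pilot $F_0$. The lower bound follows from Lemma 4.2 and from Lemma 4.1, with $\kappa$ a small multiple of $\eta$.

In Theorem 4.2, the upper bound follows from Theorem 3.2 and Lemma 4.3. For the lower bound, apply Lemma 4.1 with $\kappa$ a small multiple of $(\lambda_{J+2}/J)^{1/2}$. All the laws involved then belong to $\mathcal P_{\rm Lip}$, and $\kappa^2\asymp(\log n)^{-(\nu+1)}$. ∎

**Lemma 4.1.** *Let $n\ge2$ and $J=\lceil33\log n\rceil$. There is a random function $\zeta:\mathcal H\to[-1,1]$, with Lipschitz constant at most $4(J/\lambda_{J+2})^{1/2}$, such that the following holds for all $\kappa$ below a fixed $\kappa_0>0$. There are laws $P_\zeta\in\mathcal P$ with*

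$$1-F_\zeta=(1-F_0)(1+\kappa t\zeta),$$

*and every estimator has maximal risk $\gtrsim\kappa^2$ over $P_0$ and these laws.*

*Proof.* The construction is suggested by padded random partitions (Bartal, 1996). Let $y(x)=(\lambda_j^{-1/2}\langle e_j,x\rangle)_{3\le j\le J+2}$ and $\varrho=\sqrt J/2$. The function

$$\phi(y)=\min\{1,\,J(1-|y|/\varrho)_+\}$$

is $2\sqrt J$-Lipschitz on $\mathbb R^J$. Take independent homogeneous Poisson processes $\Pi_+,\Pi_-$ on $\mathbb R^J$, each with one point on average in a ball of radius $\varrho$. Define

$$
\zeta(x)=\max_{p\in\Pi_+}\phi(y(x)-p)-\max_{p\in\Pi_-}\phi(y(x)-p).
$$

This function has the stated range and Lipschitz constant. The law of $\zeta(x)$ is symmetric and does not depend on $x$. Since $(1-1/J)^J\ge1/4$, its variance satisfies

$$\varsigma^2\ge\mathbb P(\zeta(x)=1)\ge(1-e^{-1/4})e^{-1}.$$

Define $P_\zeta$ by $F_\zeta$ and by

$$a_1(t,u)=\frac{\alpha(u)}{1+\kappa^2\varsigma^2t^2},$$

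which does not depend on the realisation of $\zeta$. For small $\kappa_0$ we have $\partial_t\{W(F_\zeta)-A_1\}=\alpha(v)+O(\kappa)>0$, and (H2)–(H4) hold. Condition (H5) holds because $\zeta$ is constant in the direction $\xi$.

Averaging over $\zeta$ gives, at every $x$ and every $t\le\tau$,

$$
\mathbb E_\zeta F_\zeta=F_0,\qquad \mathbb E_\zeta\{a_1(1-F_\zeta)^2\}=\alpha(u)(1-F_0)^2 .
$$

So a single observation has exactly the same law under the mixture as under $P_0$.

If the points $y(X_k)$ are more than $2\varrho$ apart, the variables $\zeta(X_k)$ are independent given the curves. The conditional laws of the whole sample then coincide. By Chernoff's bound, the probability that some pair is closer is at most

$$\binom n2\,\mathbb P(\chi_J^2\le J/2)\le\tfrac12n^2e^{-J/11}\le\tfrac14 .$$

Thus $P_0^{\otimes n}$ and $\mathbb E_\zeta P_\zeta^{\otimes n}$ are within $1/4$ in total variation.

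All the $P_\zeta$ share one lifetime distribution $\Psi_1$. It satisfies $\Psi_0-\Psi_1\gtrsim\kappa^2t^3$ on $[0,t_0]$, which lies in every follow-up window. Le Cam's two-hypothesis bound gives the claim. ∎

**Lemma 4.2.** *We have $\mathcal R_n(\mathcal P(0))\gtrsim n^{-\beta/(2\beta+1)}$. The same bound holds for estimators based on uncensored pairs $(X_k,T_k)$.*

*Proof.* Keep $F=F_0$. Divide $[1,2]$ into intervals of length $h\asymp n^{-1/(2\beta+1)}$. On each, either add to $\alpha(u)$ a rescaled smooth bump of height $c_3h^\beta$ or leave it unchanged, and call the result $a$. For small $c_3$, all the resulting laws lie in $\mathcal P(0)$.

In the observed law, only $\mathbb P(\delta=1\mid X,Y)=a/\{\alpha(u)+\alpha(v)\}$, for $Y\le\tau$, changes. It stays away from $0$ and $1$. Switching one bump therefore gives a Kullback–Leibler divergence $\lesssim c_3^2nh^{2\beta+1}$ between samples. The same holds for uncensored data, where $T$ has density $a/(1+ta)^2$ on $[0,\tau]$ and one atom.

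Each switch changes $\Psi$ by $\gtrsim c_3h^{\beta+1}$ in $L^1(dt\,dP_X)$ on $\{t\le t_0\}$, and different switches act on disjoint sets of curves. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a risk $\gtrsim h^{-1}h^{\beta+1}=h^\beta$. ∎

**Lemma 4.3.** *If $\lambda_j\asymp j^{-\nu}$, there is a pilot with $\mathbb E\Delta^2\lesssim(\log n)^{-(\nu+1)}$ uniformly over $\mathcal P_{\rm Lip}$.*

*Proof.* Hermite truncation of this kind is known for Lipschitz maps of Gaussian inputs (Adcock, Griebel, and Maier, 2024; Liu, 2026). We give the argument for completeness.

Expand $F(t,\cdot)$ in the orthonormal Hermite basis of $L^2(P_X)$, with coefficients $F_{\mathbf i}(t)$ indexed by finitely supported multi-indices. Put $\Lambda(\mathbf i)=\sum_ji_j/\lambda_j$. The conditional expectation of $F(t,X)$ given finitely many coordinates is $L$-Lipschitz. Parseval's identity for its gradient gives, in the limit,

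$$\sum_{\mathbf i}\Lambda(\mathbf i)F_{\mathbf i}(t)^2\le L^2 .$$

Estimate the coefficients with $\Lambda(\mathbf i)\le S$ by sample means, each of variance at most $1/n$, and set the others to zero. The squared bias is at most $L^2/S$. For any $b>0$, the number of retained coefficients is at most

$$e^{bS}\prod_j(1-e^{-b/\lambda_j})^{-1}\le\exp(bS+Kb^{-1/\nu}).$$

Take $b=S^{-\nu/(\nu+1)}$ and $S=(c_4\log n)^{\nu+1}$ with $c_4$ small. This number is then at most $\sqrt n$, and $\mathbb E\Delta^2\le\tau(L^2/S+n^{-1/2})$. ∎

## 5. Conclusion

Under (H1)–(H5), the single functional index identifies the conditional quantiles within the follow-up window without independent censoring, a known generator or a known excluded covariate. The cost of the dependence is the squared error of an ordinary regression of the observed time on the curve. This cost is negligible for moderately complex censoring laws. For general Lipschitz censoring laws and Gaussian curves with polynomially decaying eigenvalues, it makes the minimax rate logarithmic, although the lifetime depends on a single projection.

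The results have limits. The copula must not vary with the curve, and generators with zero slope at one are excluded. Optimality is proved for the integrated loss and for index sets satisfying (2.4). It is not claimed for the uniform-in-level bound of Corollary 3.1. The estimator searches over large nets and its constants may be large, so a practical algorithm with the same guarantee remains to be found.

## References

Adcock, B., Griebel, M., and Maier, G. (2024). The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.

Akhmedov, I. (2026). Refutable exclusion restrictions in competing risks with categorical covariates. arXiv:2609.28866.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bartal, Y. (1996). Probabilistic approximation of metric spaces and its algorithmic applications. *Proc. 37th IEEE Symposium on Foundations of Computer Science*, 184-193.

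Braekers, R., and Veraverbeke, N. (2005). A copula-graphic estimator for the conditional survival function under dependent censoring. *Canad. J. Statist.*, (33), 429-447.

Chen, D., Hall, P., and Müller, H.-G. (2011). Single and multiple index functional regression models with nonparametric link. *Ann. Statist.*, (39), 1720-1747.

Czado, C., and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. *Biometrika*, (110), 721-738.

D'Haen, M., Van Keilegom, I., and Verhasselt, A. (2024). Quantile regression under dependent censoring with unknown association. arXiv:2410.05069.

Ferraty, F., Peuch, A., and Vieu, P. (2003). Modèle à indice fonctionnel simple. *C. R. Math. Acad. Sci. Paris*, (336), 1025-1028.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A distribution-free theory of nonparametric regression*. New York: Springer.

Hamri, M. M., Mekki, S. D., Rabhi, A., and Kadiri, N. (2022). Single functional index quantile regression for independent functional data under right-censoring. *Econometrics. Ekonometria. Advances in Applied Data Analysis*, *26*(1).

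Heckman, J. J., and Honoré, B. E. (1989). The identifiability of the competing risks model. *Biometrika*, (76), 325-330.

Hiabu, M., Lo, S. M. S., and Wilke, R. A. (2025). Identifiability and estimation of the competing risks model under exclusion restrictions. *Statistica Neerlandica*. arXiv:2309.01465.

Lee, S. (2006). Identification of a competing risks model with unknown transformations of latent failure times. *Biometrika*, (93), 996-1002.

Liu, Y. (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica*, (62), 1349-1382.

Rivest, L.-P., and Wells, M. T. (2001). A martingale approach to the copula-graphic estimator for the survival function under dependent censoring. *J. Multivariate Anal.*, (79), 138-155.

Robins, J. M., and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, (16), 285-319.

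Shih, J.-H., Lo, S. M. S., and Wilke, R. A. (2026). Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914.

Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA*, (72), 20-22.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

van der Vaart, A. W., and Wellner, J. A. (1996). *Weak convergence and empirical processes*. New York: Springer.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, (13), 768-774.

Zheng, M., and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika*, (82), 127-138.
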